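# On Data Selection in Near-Linear Memory for Misspecified Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a linear contextual bandit algorithm needs in order to stop exploring. Zhang et al. (2023) showed that learning only from uncertain arms gives constant regret when the misspecification level is $\zeta\le\tilde O(\Delta/\sqrt d)$, where $\Delta$ is the sub-optimality gap and $d$ is the dimension. Their rule reads uncertainty from a $d\times d$ matrix. We replace this matrix by a small Gaussian sketch trained by gradient descent, and we keep the same misspecification threshold.

Suppose the gap is constant and there are $K$ rounds with at most $A$ arms each. Our algorithm uses $d\cdot\mathrm{polylog}(dKA)$ memory and time per arm. With high probability, its regret is $O(d\log(dKA))$ on every fixed sequence of decision sets, and $O(d)$ against an adaptive adversary when rewards are noiseless. With both adaptivity and noise, it attains constant regret $\tilde O(d^2)$ in memory $d^{3/2}\,\mathrm{polylog}(dKA)$. No low-rank, diversity or distributional assumption is made on the contexts. We also show that $\Omega(d)$ bits are necessary for regret $o(\sqrt K)$.

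## 1 Introduction

When the best arm leads the others by a gap $\Delta$, a linear contextual bandit algorithm can have regret that is polylogarithmic in the horizon $K$ (Abbasi-Yadkori et al., 2011). Zhang et al. (2023) made the regret independent of $K$, and allowed a misspecification level $\zeta\le\tilde O(\Delta/\sqrt d)$, through *data selection*. Their algorithm DS-OFUL keeps a sample only if $\|x\|_{U^{-1}}\ge\Gamma$, where $U$ is the regularized Gram matrix of the samples kept so far. Few samples are kept, and all other rounds are played optimally.

Data selection reduces the number of updates, but it still stores $d^2$ numbers and spends $d^2$ operations on every arm. A reward estimate alone needs only $d$ numbers. The matrix serves a second purpose, which is to recognize arms that past data do not cover. An algorithm with constant regret must do this essentially without error. If it overlooks a novel arm, the environment can repeat that arm forever. If it keeps raising false alarms, it never stops exploring. We therefore ask:

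> *Does data selection need quadratic memory?*

There are reasons to expect that it does. The covered arms can fill an arbitrary subspace of dimension $d/2$, which takes order $d^2$ bits to describe. A random sketch of that subspace has a large kernel, and the sketch itself decides which data it is later trained on, so the usual independence arguments fail.

We show that near-linear memory nevertheless suffices. Our contributions are as follows.

- We propose DS-RND (Data Selection by Random Network Distillation). It tolerates $\zeta$ of order $\Delta/\sqrt d$, up to the square root of a logarithm. To our knowledge, it is the first algorithm with subquadratic memory whose regret on arbitrary contexts is polynomial in $d$ and polylogarithmic in $K$. This appears to be new even for $\zeta=0$.
- We prove that its sketch misses no uncertain arm, even when the arms depend on all earlier selection decisions. The proof bounds the curvature of the sketch's conditional density given those decisions.
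- We give a multi-level version that needs neither $\Delta$ nor $\zeta$ and has a better dependence on $\Delta$. Table 1 summarizes its guarantees.
- We prove that regret $o(\sqrt K)$ with probability $1-\delta$ requires $\Omega(d\min\{\log(1/\delta),d\})$ bits. Thus the near-linear memory bounds are optimal up to logarithms when the gap is constant.

| Algorithm | Environment | Regret | Stored numbers and time per arm |
|---|---|---|---|
| DS-OFUL (Zhang et al., 2023) | adaptive | $\tilde O(d^2/\Delta)$ | $O(d^2)$ |
| Theorem 5.1 | oblivious | $O(d\Lambda/\Delta^3)$ | $O(d\Lambda^2/\Delta^2)$ |
| Theorem 5.1 | adaptive, noiseless | $O(d/\Delta)$ | $O(d\Lambda^2/\Delta)$ |
| Theorem 5.1 | adaptive | $\tilde O(d^2/\Delta^3)$ | $\tilde O(d^{3/2}\Lambda^2/\Delta^2)$ |

*Table 1. Bounds for noise level at most one, with $\Lambda=\log(20dKA/(\delta\Delta))$. Our entries in the last column assume that $\Delta$ is known or that optimal arms are unique.*

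**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\sigma(f)=1/(1+e^{-f})$. Logarithms are natural unless a base is shown. The notation $\tilde O$ hides polylogarithmic factors in $d$, $1/\Delta$, $1/\delta$ and the noise level, but never in $K$ or $A$.

## 2 Related Work

**Gaps and Misspecification.** Du et al. (2020) and Lattimore et al. (2020) showed that linear approximation can amplify misspecification by about $\sqrt d$. Zhang et al. (2023) identified $\Delta/\sqrt d$ as the corresponding threshold for constant regret. They handled an unknown gap with SupLinUCB (Auer, 2002; Chu et al., 2011; Takemura et al., 2021), and Zhang et al. (2024) extended the approach to linear MDPs. We borrow their split into selected and skipped rounds, and the levels of SupLinUCB. All of these algorithms use full Gram matrices.

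**Linear Bandits with Small Memory.** Methods based on matrix sketching save memory when the Gram matrix has a light spectral tail (Kuzborskij et al., 2019). Otherwise their regret bounds become vacuous or the sketch grows to full size (Wen et al., 2024). Methods based on stochastic gradients rely on distributional or diversity conditions on the contexts (Korda et al., 2015; Ding et al., 2021). SquareCB with online gradient descent handles arbitrary contexts in linear memory, with regret $O(\sqrt A\,K^{3/4})$ in the well-specified case (Foster and Rakhlin, 2020).

**Uncertainty from Random Regressors.** Measuring novelty by the error in fitting a random function is the idea of random network distillation (Burda et al., 2019); see also Osband et al. (2018), Ciosek et al. (2020) and Zanger et al. (2026). The closest work to our algorithm is Ash et al. (2022), who approximate the elliptical bonus by an ensemble of random regressors. Their guarantees use exact least squares and, outside the multi-armed case, redraw the targets of past samples. They note that this gives no end-to-end improvement on the $O(d^2)$ cost per arm.

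**Sketches under Adaptivity.** Linear sketches can be broken by adaptive queries (Hardt and Woodruff, 2013). Hassidim et al. (2020) protect a sketch by randomizing its answers, with an overhead that grows as the square root of the number of answer changes. For our $\Omega(d)$ selections, that overhead would be at least $\sqrt d$. We also randomize the answers, but we account for leaked information one direction at a time. This is similar in spirit to the per-individual accounting of Kaplan et al. (2021).

## 3 Preliminaries of Linear Contextual Bandits

In round $k\le K$, the agent sees a set $\mathcal D_k$ of at most $A$ vectors in the unit ball of $\mathbb R^d$. It plays $x_k\in\mathcal D_k$ and observes $r_k=r(x_k)+\varepsilon_k$. Every offered arm satisfies

$$r(x)=\langle x,\theta^*\rangle+\eta(x)\in[0,1],\qquad \|\theta^*\|\le1,\qquad|\eta(x)|\le\zeta .$$

Conditionally on everything that precedes it, the noise satisfies $\mathbb E e^{\lambda\varepsilon_k}\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$. With $r_k^*=\max_{x\in\mathcal D_k}r(x)$, the regret is $\mathrm{Regret}(K)=\sum_k(r_k^*-r(x_k))$.

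**Definition 3.1 (Gap).** The instance has gap $\Delta\in(0,1]$ if $r_k^*-r(x)\in\{0\}\cup[\Delta,1]$ for all $k$ and all $x\in\mathcal D_k$.

**Definition 3.2 (Environments).** An *adaptive* environment generates decision sets and noise from its own random seed and the actions and rewards so far. It does not see the agent's memory or coins. An *oblivious* environment fixes all decision sets in advance and sets $\varepsilon_k=\varepsilon_k(x_k)$, where the families $(\varepsilon_k(x))_{x\in\mathcal D_k}$ are independent across rounds.

*Memory* is what the agent carries from one round to the next. General bounds $\|x\|\le L$ and $\|\theta^*\|\le B$, with $L,B\ge1$, reduce to our setting by rescaling. This divides $\Delta$, $\zeta$ and $R$ by $LB$.

## 4 Small-Memory Data Selection with Known Sub-Optimality Gap $\Delta$

### 4.1 Algorithm

The building block is a *selector* with accuracy $\Gamma\in(0,1]$ and confidence parameter $\delta\in(0,1)$. Given a step size $\alpha\in(0,1]$, define

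$$T=KA,\qquad \iota=\log\frac{20dT}{\delta},\qquad \bar n=\Big\lceil\frac{100d}{\alpha\Gamma^2}\Big\rceil,\qquad N=\frac2{\alpha\Gamma^2},$$

$$H=\sqrt{\iota N}+\iota,\qquad m=\lceil500\,\iota H\rceil,\qquad \kappa=\frac{27\iota}{m\Gamma^2}.$$

If $R=0$, take $\alpha=1$. Otherwise, for an oblivious environment take $\alpha=\min\{1,\Gamma^2/(2R^2\iota)\}$. For an adaptive environment, take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$202\,\alpha R^2\big(d+\log(4\bar n/\delta)\big)\log_2^2(2\bar n)\le\Gamma^2. \tag{4.1}$$

Since $\bar n$ enters (4.1) only through logarithms, this $\alpha$ exists. Moreover, $1/\alpha$ is at most $1+R^2d/\Gamma^2$ times logarithmic factors that do not involve $K$ or $A$.

The selector stores an estimate $w\in\mathbb R^d$, initially zero, and a sketch $V\in\mathbb R^{d\times m}$, initially with independent $\mathcal N(0,1)$ entries. It has two operations.

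- **Test$(x)$** accepts $x$ with probability $\sigma(\kappa\|V^\top x\|^2-2\iota)$, using a fresh coin. Otherwise it rejects $x$.
- **Update$(x,r)$** draws a fresh standard Gaussian matrix $G'\in\mathbb R^{d\times m}$ and sets
$$w\leftarrow w+\alpha(r-\langle w,x\rangle)x,\qquad V\leftarrow V-\alpha xx^\top V+G'/\sqrt{\bar n}.$$

Each operation takes $O(dm)$ arithmetic steps. Apart from the added Gaussian term, each column of $V$ is the residual of gradient descent on a random linear target.

> **Algorithm 1: DS-RND**
>
> Create a selector with parameters $(\Gamma,\delta)$. For $k=1,\dots,K$:
> 1. Test the arms of $\mathcal D_k$ in the order given, stopping at the first acceptance.
> 2. If an arm is accepted, play it and call Update with its reward.
> 3. Otherwise play $\arg\max_{x\in\mathcal D_k}\langle w,x\rangle$ and discard the reward.

### 4.2 Regret Bound

**Theorem 4.1 (Upper Bound).** Set $\Gamma=\Delta/9$ and suppose $108\,\zeta\sqrt{d\log(e\bar n)}\le\Delta$. With probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{Regret}(K)\le\bar n$. It stores $d(m+1)$ numbers, and $O(\iota+\log((1+R)/\Delta))$ bits per number suffice. For oblivious environments,

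$$\bar n=O\Big(\frac d{\Delta^2}+\frac{R^2d\iota}{\Delta^4}\Big),\qquad m=O\Big(\frac{\iota^2}\Delta+\frac{R\iota^2}{\Delta^2}\Big).$$

For adaptive environments,

$$\bar n=\tilde O\Big(\frac d{\Delta^2}+\frac{R^2d^2}{\Delta^4}\Big),\qquad m=\tilde O\Big(\frac{\iota^2}\Delta+\frac{R\sqrt d\,\iota^2}{\Delta^2}\Big),$$

and the tildes can be dropped when $R=0$.

**Remark 4.2.** In the adaptive case, neither the regret bound nor the condition on $\zeta$ depends on $K$ or $A$. The horizon affects only the memory and running time.

**Remark 4.3.** The condition on $\zeta$ is optimal up to logarithms, even among algorithms with unlimited memory. Zhang et al. (2023, Theorem 6.1) show that when $\zeta\ge3\Delta\sqrt{8\log A/(d-1)}$, the expected regret can be forced to be $\Omega(\Delta K)$ for $K$ up to order $A$.

### 4.3 Key Proof Techniques

We describe the main steps here. Appendices A and B contain the proofs.

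**The uncertainty behind the sketch.** Let $a_1,a_2,\dots$ be the accepted arms. Put $M_i=I-\alpha a_ia_i^\top$ and $Q_{j,n}=M_n\cdots M_{j+1}$, with $Q_{n,n}=I$. Since $\alpha\|a_i\|^2\le1$, expanding the square gives the standard gradient descent inequality

$$\|M_iv\|^2\le\|v\|^2-\alpha\langle a_i,v\rangle^2. \tag{4.2}$$

Let $G_0$ be the initial sketch and let $G_j$ be the matrix drawn in update $j$. Put $\nu_0=1$ and $\nu_j=\bar n^{-1/2}$ for $j\ge1$. After $n$ updates, the sketch is $V_n=\sum_{j=0}^n\nu_jQ_{j,n}G_j$.

Stack $G_0,\dots,G_T$ into a matrix $G\in\mathbb R^{d(T+1)\times m}$. Let $y_n(x)\in\mathbb R^{d(T+1)}$ have blocks $\nu_jQ_{j,n}^\top x$ for $j\le n$ and zero blocks afterwards. Then

$$V_n^\top x=G^\top y_n(x),\qquad \|y_n(x)\|^2=\|Q_{0,n}^\top x\|^2+\frac1{\bar n}\sum_{j=1}^n\|Q_{j,n}^\top x\|^2. \tag{4.3}$$

The quantity $\|y_n(x)\|$ plays the role of $\|x\|_{U^{-1}}$. The algorithm never computes it.

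**No direction is exposed often.** Every decision reveals information about $G$, and there are far more decisions than columns in the sketch. However, accepting an arm also contracts the sketch along that arm. This bounds the total exposure in operator norm, with no explicit factor of $d$.

**Lemma 4.4.** For any accepted sequence of length $n\le\bar n$,
$$\sum_{i=1}^ny_{i-1}(a_i)\,y_{i-1}(a_i)^\top\preceq(2/\alpha)I.$$

**Uncertain arms are never missed.** A matrix martingale inequality extends Lemma 4.4 to all tests whose outcome was in doubt, weighted by their acceptance probabilities. It follows that the conditional density of $G$, given the decisions, is not much more curved than a Gaussian density along any direction $u\in\mathbb R^{d(T+1)}$. Under such a density, $G^\top u$ cannot concentrate near zero.

**Lemma 4.5.** With probability at least $1-3Te^{-\iota}$, every arm $x$ rejected after $n<\bar n$ acceptances satisfies $\|y_n(x)\|\le\Gamma$.

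**Few arms are accepted.** We do not claim that the sketch approximates $\|y_n(x)\|$ from both sides. An overestimate is harmless, because the resulting update removes energy from $V$.

**Lemma 4.6.** With probability at least $1-(T+1)e^{-\iota}$, fewer than $\bar n$ arms are accepted and $\|V\|_F^2\le4dm$ throughout.

**Forgetting controls misspecification.** The prediction at $x$ gives weight $c_i=\alpha x^\top Q_{i,n}a_i$ to the $i$-th accepted reward, so misspecification is amplified by $\sum_i|c_i|$. The direct bound $\sqrt{\alpha\bar n}$ on this sum would only allow $\zeta\lesssim\Delta^2/\sqrt d$. The Gaussian term in the update fixes this, because it makes an arm look uncertain when its prediction relies too much on old samples.

**Lemma 4.7.** If $n<\bar n$ and $\|y_n(x)\|\le\Gamma$, then
$$\sum_ic_i^2\le\alpha,\qquad \sum_i|c_i|\le\sqrt{101\,d\log(e\bar n)}.$$

Together these lemmas give the guarantee used by both of our algorithms.

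**Proposition 4.8.** Consider the selector of Algorithm 1, or any one selector of Algorithm 2 below. Suppose $12\zeta\sqrt{d\log(e\bar n)}\le\Gamma$. With probability at least $1-\delta$, it accepts fewer than $\bar n$ arms, and every arm $x$ that it rejects satisfies
$$|\langle w,x\rangle-r(x)|\le4\Gamma$$
at the time of the test. This remains true when each entry of $w$ and $V$ is stored with $O(\iota+\log((1+R)/\Gamma))$ bits.

## 5 Small-Memory Data Selection with Unknown Sub-Optimality Gap $\Delta$

### 5.1 Algorithm

Following SupLinUCB, we chain selectors of increasing accuracy. Level $l$ uses parameters $(2^{-l},2^{-l}\delta)$ and independent randomness. It is created when first needed. We write $w^l$, $\bar n_l$ and $m_l$ for its estimate and derived parameters.

> **Algorithm 2: Multi-level DS-RND, with level cap $\bar l$**
>
> In round $k$, set $\mathcal D^1=\mathcal D_k$. For $l=1,\dots,\bar l$:
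> 1. If $\mathcal D^l$ has one arm, play it and end the round.
> 2. Test the arms of $\mathcal D^l$ with selector $l$. At the first acceptance, play that arm, update selector $l$ only, and end the round.
> 3. Set $\mathcal D^{l+1}=\{x\in\mathcal D^l:\langle w^l,x\rangle\ge\max_{x'\in\mathcal D^l}\langle w^l,x'\rangle-8\cdot2^{-l}\}$.
>
> If the round has not ended, play any arm of $\mathcal D^{\bar l+1}$.

### 5.2 Regret Bound

Let $l_\Delta$ be the least integer with $16\cdot2^{-l_\Delta}<\Delta$, so that $2^{l_\Delta}\le32/\Delta$. Put $\bar n_*=\max_{l\le l_\Delta}\bar n_l$ and $\Lambda=\log(20dKA/(\delta\Delta))$.

**Theorem 5.1 (Upper Bound).** Suppose $\bar l\ge l_\Delta$ and $384\,\zeta\sqrt{d\log(e\bar n_*)}\le\Delta$. With probability at least $1-\delta$, Algorithm 2 satisfies

$$\mathrm{Regret}(K)\le32\sum_{l=1}^{l_\Delta}2^{-l}\bar n_l=\begin{cases}O(d/\Delta+R^2d\Lambda/\Delta^3)&\text{(oblivious)},\\ \tilde O(d/\Delta+R^2d^2/\Delta^3)&\text{(adaptive)}.\end{cases}$$

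Suppose also that $\bar l=l_\Delta$, or that each round has a unique optimal arm. On the same event, the number of stored entries and the time per arm are

$$O\Big(d\sum_{l\le l_\Delta}m_l\Big)=\begin{cases}O\big(d\Lambda^2(1/\Delta+R/\Delta^2)\big)&\text{(oblivious)},\\ \tilde O\big(d\Lambda^2(1/\Delta+R\sqrt d/\Delta^2)\big)&\text{(adaptive)}.\end{cases}$$

The tildes can be dropped when $R=0$.

**Remark 5.2.** The choice $\bar l=\lceil\log_2(32K)\rceil$ needs no knowledge of $\Delta$ or $\zeta$. It satisfies $\bar l\ge l_\Delta$ unless $\Delta<1/K$, in which case the regret bound is trivial. Ties between optimal arms can cause levels beyond $l_\Delta$ to be created. Under a hard memory budget, one takes the largest affordable $\bar l$, and the theorem then covers every $\Delta>16\cdot2^{-\bar l}$.

**Remark 5.3.** The saving has a price. In the adaptive noisy case, the regret bound exceeds that of DS-OFUL by a factor of $\Delta^{-2}$. In the oblivious case with $R=O(1)$, the number of stored entries is subquadratic when $\Delta\gg\Lambda/\sqrt d$. For smaller gaps, our bounds give no advantage over the full matrix.

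### 5.3 Key Proof Techniques

**Each level is analyzed on its own.** Proposition 4.8 allows adaptively chosen arms, so the other levels can be treated as part of the environment. In the oblivious case, a level's own rewards affect only deeper levels, which preserves the independence of its noise.

**Deep acceptances are cheap.** Optimal arms survive the first $l_\Delta$ levels, and an arm that reaches level $l\le l_\Delta+1$ is at most $32\cdot2^{-l}$ below optimal. Appendix C gives the details.

## 6 Lower Bound

In this section the agent may also read the round index and an unlimited random tape, neither of which counts as memory.

**Theorem 6.1 (Lower Bound).** Let $d\ge9$ and $0\le\delta\le1/4$. Suppose an algorithm with $S$ bits of memory satisfies
$$\mathbb P\big(\mathrm{Regret}(K)\ge\lfloor\sqrt K\rfloor/16\big)\le\delta$$
on every oblivious instance with $A=2$, $R=\zeta=0$ and $\Delta=1/4$. Then

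$$S\ge\Big\lfloor\frac{d-1}8\Big\rfloor\Big(\frac12\log_2\frac1{\delta+e^{-(d-1)/16}}-1\Big).$$

**Remark 6.2.** For $\delta\le1/10$ and large $d$, the bound is $\Omega(d\min\{\log(1/\delta),d\})$. On the same instances, Theorem 4.1 gives regret $O(d)$ with $O(d\log^3(dK/\delta))$ bits. The two memory bounds therefore match up to logarithms once $K$ exceeds a large multiple of $d^2$.

**Remark 6.3.** By Markov's inequality, expected regret $O(K^{0.49})$ requires $\Omega(d\min\{\log K,d\})$ bits for large $K$ and $d$. For guarantees in expectation, some growth of the memory with the horizon is therefore unavoidable.

## 7 Conclusion and Future Work

Data selection does not require a Gram matrix. A Gaussian sketch that is contracted and slightly refreshed at each selected sample finds every uncertain arm, selects few samples, and preserves the misspecification threshold $\Delta/\sqrt d$. Our results are theoretical, and the constants are not optimized.

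Two questions remain open. We do not know whether memory $d^{3/2}$ is necessary when the contexts adapt to noisy rewards. We also do not know whether the sketch size must grow polynomially with $1/\Delta$.

## A Detailed Proof of Theorem 4.1

A selector makes at most $T$ tests and $K$ updates. Beyond the assumptions of Section 3, its analysis uses two properties of the surrounding algorithm.

- **(P1)** Fix all randomness outside the selector, including the environment's seed. Then each tested arm is a function of the selector's earlier accept/reject decisions.
- **(P2)** In an oblivious environment, the noise terms passed to the selector are independent and $R$-sub-Gaussian, conditionally on its entire sequence of tests and decisions.

Algorithm 1 satisfies (P1) because $V$ affects the actions and $w$ only through the decisions. It satisfies (P2) because, with fixed decision sets, no test depends on any reward. Appendix C checks both properties for Algorithm 2.

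We need one more lemma, which is proved in Appendix B. From now on, $\varepsilon_i$ denotes the noise in the $i$-th accepted reward.

**Lemma A.1.** The following holds except with probability $2Te^{-\iota}$ in the oblivious case and $\delta/2$ in the adaptive case. Every arm $x$ tested after $n<\bar n$ acceptances with $\|y_n(x)\|\le\Gamma$ satisfies $|\sum_{i\le n}c_i\varepsilon_i|\le\Gamma$.

**Proof of Proposition 4.8.** First assume exact arithmetic, and work on the events of Lemmas 4.5, 4.6 and A.1. The update rule gives
$$w_i-\theta^*=M_i(w_{i-1}-\theta^*)+\alpha a_i(\eta(a_i)+\varepsilon_i).$$
Unrolling this recursion yields

$$\langle w_n,x\rangle-r(x)=-x^\top Q_{0,n}\theta^*+\Big(\sum_ic_i\eta(a_i)-\eta(x)\Big)+\sum_ic_i\varepsilon_i .$$

If $x$ is rejected, then $n<\bar n$ and $\|y_n(x)\|\le\Gamma$. We bound the three terms in absolute value. The first is at most $\Gamma$ by (4.3). By Lemma 4.7, the second is at most $\zeta(1+\sqrt{101d\log(e\bar n)})\le\Gamma$. The third is at most $\Gamma$ by Lemma A.1. The total error is at most $3\Gamma$.

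Now round every stored entry, at initialization and after each update, to a multiple of
$$\tau=\frac{\Gamma^2e^{-\iota}}{2dm(K+1)}.$$
The matrices $M_i$ are contractions. Hence, for a given sequence of accepted samples, the accumulated errors in $w$ and in $V$ (in Frobenius norm) are each at most $\tau'=(K+1)\sqrt{dm}\,\tau\le\Gamma$.

Rounding $w$ alone preserves (P1) and (P2), and raises the prediction error to at most $4\Gamma$. Couple this run with the run that also rounds $V$, using the same Gaussians and coins. We have $\kappa\le\Gamma^{-2}$ and $|\sigma'|\le1/4$. While the runs agree and $\|V\|_F^2\le4dm$, their acceptance probabilities differ by at most
$$\tfrac14\kappa\tau'(4\sqrt{dm}+\tau')\le e^{-\iota}.$$
The coupling therefore adds at most $Te^{-\iota}$ to the failure probability.

Finally, except with probability $2Ke^{-\iota}$, all noise terms are at most $R\sqrt{2\iota}$ in absolute value. In that case $\|w\|\le K(2+R\sqrt{2\iota})$, so registers of the stated length do not overflow. The total failure probability is at most $10Te^{-\iota}+\delta/2\le\delta$. ∎

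**Proof of Theorem 4.1.** Apply Proposition 4.8 with $\Gamma=\Delta/9$. Rounds with an acceptance cost at most $\bar n$ in total. In any other round, all arms were rejected, so the greedy arm is within $8\Gamma<\Delta$ of optimal. By Definition 3.1 it is optimal. The orders of $\bar n$ and $m$ follow by substituting the choice of $\alpha$. ∎

## B Proof of Technical Lemmas

We use Ville's inequality: a nonnegative supermartingale with initial mean at most one ever exceeds $e^s$ with probability at most $e^{-s}$. We also use the following consequence of Lieb's concavity theorem.

**Lemma B.1 (Tropp, 2012, Corollary 3.3).** For a fixed symmetric matrix $C$ and a bounded random symmetric matrix $Y$,
$$\mathbb E\operatorname{tr}\exp(C+Y)\le\operatorname{tr}\exp(C+\log\mathbb Ee^Y).$$

### B.1 Proof of Lemma 4.4

Take a unit vector $u$ with blocks $u_j\in\mathbb R^d$. Then
$$\langle y_{i-1}(a_i),u\rangle=\sum_{j<i}\nu_j\langle a_i,Q_{j,i-1}u_j\rangle.$$
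For each $j$, telescoping (4.2) gives $\alpha\sum_{i>j}\langle a_i,Q_{j,i-1}u_j\rangle^2\le\|u_j\|^2$. The triangle inequality in $\ell_2$ and the Cauchy–Schwarz inequality now give

$$\Big(\alpha\sum_{i\le n}\langle y_{i-1}(a_i),u\rangle^2\Big)^{1/2}\le\sum_{j<n}\nu_j\|u_j\|\le\sqrt{1+n/\bar n}\le\sqrt2 .\qquad∎$$

### B.2 Proof of Lemma 4.5

We first turn a curvature bound into a small-ball bound. The calculation is a weighted form of the classical proof of the Cramér–Rao inequality.

**Lemma B.2.** Let $Z\in\mathbb R^m$ have a smooth density $e^{\varphi(z)}$ that is bounded by a multiple of $e^{-\|z\|^2/2}$. Assume the first two derivatives of $\varphi$ grow at most polynomially, and put $F=-\operatorname{tr}\nabla^2\varphi(Z)$. For $1\le\iota\le m/9$,

$$\mathbb P(\|Z\|^2\le m/9)\le e^{-\iota}+\frac{e^\iota}m\,\mathbb E(F-2m)_+ .$$

*Proof.* Let $c=9\iota/m\le1$ and $\psi=e^{-c\|Z\|^2}$. Integration by parts gives

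$$\mathbb E[\psi F]=\mathbb E\big[\psi(\|\nabla\varphi\|^2-2c\langle Z,\nabla\varphi\rangle)\big],\qquad \mathbb E[\psi\langle Z,\nabla\varphi\rangle]=-\mathbb E\big[\psi(m-2c\|Z\|^2)\big].$$

Insert $\|\nabla\varphi\|^2\ge-2(2-c)\langle Z,\nabla\varphi\rangle-(2-c)^2\|Z\|^2$ into the first identity, and then use the second. This yields

$$\mathbb E[\psi F]\ge\mathbb E\big[\psi(4m-(2+c)^2\|Z\|^2)\big]\ge\mathbb E\big[\psi(4m-9\|Z\|^2)\big].$$

Put $s=9\|Z\|^2/m$, so that $\psi=e^{-\iota s}\le1$. The last display implies
$$\mathbb E[(2-s)e^{-\iota s}]\le\mathbb E(F-2m)_+/m.$$
The function $(2-s)e^{-\iota s}$ is at least $e^{-\iota}$ on $[0,1]$, and at least $-e^{-2\iota}$ everywhere. Hence the left side is at least $e^{-\iota}\,\mathbb P(s\le1)-e^{-2\iota}$. ∎

**Proof of Lemma 4.5.** Fix the outside randomness and draw all of $G$ in advance. Let $b_t\in\{0,1\}$ indicate acceptance at test $t$, and write $y_t$ for the vector $y_n(x)$ of that test. Once the run has ended or $\bar n$ arms have been accepted, continue up to $t=T$ with $y_t=0$.

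By (P1), $y_t$ is a function of $b_{<t}$. By Lemma 4.4, every decision string satisfies

$$\sum_tb_ty_ty_t^\top\preceq N\Gamma^2I. \tag{B.1}$$

The decisions are $b_t=\mathbf 1\{U_t\le p_t\}$, where the $U_t$ are independent and uniform on $[0,1]$, and
$$p_t=\sigma(f_t),\qquad f_t=\kappa\|G^\top y_t\|^2-2\iota.$$

*Step 1: an auxiliary process.* Using the same $G$ and $U_t$, define a process that forces $b_t=1$ whenever $\|y_t\|>\Gamma$, and otherwise follows the rule above. It agrees with the real process until the first rejection with $\|y_t\|>\Gamma$. It therefore suffices to show, for the auxiliary process and each fixed $t$, that

$$\mathbb P(\|y_t\|>\Gamma,\ U_t>p_t)\le3e^{-\iota}.$$

We work with the auxiliary process from now on. Let $u=y_t/\|y_t\|$, or a fixed unit vector if $y_t=0$, and put $Z=G^\top u$. If $\|y_t\|>\Gamma$ and $\|Z\|^2>m/9$, then $f_t>\iota$ and so $1-p_t\le e^{-\iota}$. It remains to prove

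$$\mathbb P(\|Z\|^2\le m/9)\le2e^{-\iota}. \tag{B.2}$$

*Step 2: a matrix martingale.* Let $X_s=\mathbf 1\{\|y_s\|\le\Gamma\}\,y_sy_s^\top/\Gamma^2$, so that $0\preceq X_s\preceq I$. Define
$$W=\max\Big\{0,\ \lambda_{\max}\Big(\sum_{s<t}(p_s-b_s)X_s\Big)\Big\}.$$
Always $W\le T$. We claim that

$$\mathbb P(W>9H)\le d(T+1)e^{-4\iota}. \tag{B.3}$$

Put $\lambda=\min\{1,\sqrt{\iota/N}\}$ and $Y_s=((\lambda-\lambda^2/2)p_s-\lambda b_s)X_s$. Given $G$ and $U_{<s}$, either $X_s=0$ or $b_s$ is Bernoulli with mean $p_s$. In the latter case, every $v\in[0,1]$ satisfies
$$\mathbb Ee^{-\lambda b_sv}=1-p_s(1-e^{-\lambda v})\le e^{-(\lambda-\lambda^2/2)p_sv}.$$
Applying this to the eigenvalues of $X_s$ gives $\mathbb E[e^{Y_s}\mid G,U_{<s}]\preceq I$.

Iterating Lemma B.1 gives $\mathbb E\operatorname{tr}\exp(\sum_{s<t}Y_s)\le d(T+1)$. Hence $\sum_{s<t}Y_s\preceq4\iota I$ except with probability $d(T+1)e^{-4\iota}$. When this inequality holds, (B.1) gives
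$$\lambda(1-\lambda/2)\sum_{s<t}(p_s-b_s)X_s\preceq(4\iota+\lambda^2N/2)I.$$
Thus $W\le8\iota/\lambda+\lambda N\le9H$, which proves (B.3).

*Step 3: the conditional density.* Condition on $b_{<t}$, which fixes $u$ and $y_1,\dots,y_t$. Condition also on $G_\perp=(I-uu^\top)G$. Let
$$\mathcal F=\{s<t:\|y_s\|\le\Gamma\},\qquad \beta_s=\langle u,y_s\rangle,\qquad z_s=G^\top y_s=G_\perp^\top y_s+\beta_sZ.$$
Forced decisions contribute a factor of one to the likelihood. By Bayes' rule, the conditional log-density of $Z$ is

$$\varphi(Z)=\text{const}-\tfrac12\|Z\|^2+\sum_{s\in\mathcal F}\big(b_sf_s-\log(1+e^{f_s})\big).$$

Each summand is nonpositive and each $f_s$ is quadratic in $Z$, so the hypotheses of Lemma B.2 hold. We have $\nabla f_s=2\kappa\beta_sz_s$ and $\operatorname{tr}\nabla^2f_s=2\kappa m\beta_s^2$. Therefore

$$F=m+2\kappa m\sum_{s\in\mathcal F}(p_s-b_s)\beta_s^2+4\kappa^2\sum_{s\in\mathcal F}p_s(1-p_s)\|z_s\|^2\beta_s^2 .$$

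Observe that
$$(1-p_s)\kappa\|z_s\|^2=\frac{f_s+2\iota}{1+e^{f_s}}\le1+2\iota\le3\iota.$$
By the definition of $W$, we have $\sum_{\mathcal F}(p_s-b_s)\beta_s^2\le\Gamma^2W$. Combining this with (B.1) gives $\sum_{\mathcal F}p_s\beta_s^2\le\Gamma^2(N+W)$. Since $\kappa\Gamma^2=27\iota/m$, we obtain

$$F\le m+54\,\iota W+\frac{324\,\iota^2(N+W)}m .$$

*Step 4: conclusion.* Recall that $m\ge500\iota H$, $N\le H^2$ and $H\ge1$. If $W\le9H$, then
$$F\le m\Big(1+\frac{486}{500}+\frac{3240}{500^2}\Big)\le2m.$$
In all cases, $W\le T$ gives $(F-2m)_+\le mT$. Apply Lemma B.2 conditionally, take expectations, and use (B.3):

$$\mathbb P(\|Z\|^2\le m/9)\le e^{-\iota}+e^\iota\,T\,d(T+1)e^{-4\iota}\le2e^{-\iota}.$$

The last step uses $dT(T+1)\le e^{2\iota}$. This proves (B.2). ∎

### B.3 Proof of Lemma 4.6

Let $s_n=2+n/\bar n$, and define

$$\Phi_n=s_n^{-dm/2}\exp\Big(\frac{\|V_n\|_F^2}{2s_n}+\sum_{i\le n}\frac{\alpha\|V_{i-1}^\top a_i\|^2}{2s_{i-1}}\Big).$$

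Then $\mathbb E\Phi_0=1$. The matrix $G_n$ is independent of everything up to the $n$-th acceptance. Integrating over it gives

$$\mathbb E\exp\Big(\frac{\|M_nV_{n-1}+G_n/\sqrt{\bar n}\|_F^2}{2s_n}\Big)=\Big(\frac{s_n}{s_{n-1}}\Big)^{dm/2}\exp\Big(\frac{\|M_nV_{n-1}\|_F^2}{2s_{n-1}}\Big).$$

By (4.2), applied to each column, $\Phi$ is a supermartingale when it is held constant at rejections. Except with probability $e^{-\iota}$, it never exceeds $e^\iota$. For $n\le\bar n$ we have $s_n\le3$, and so

$$\|V_n\|_F^2+\alpha\sum_{i\le n}\|V_{i-1}^\top a_i\|^2\le6\Big(\frac{dm}2\log3+\iota\Big)\le3.6\,dm .$$

A test with $\kappa\|V^\top x\|^2\le\iota$ accepts with probability at most $e^{-\iota}$. Thus, except with probability $Te^{-\iota}$, every accepted arm has $\|V_{i-1}^\top a_i\|^2>m\Gamma^2/27$. Any count $n\le\bar n$ that is reached then satisfies $n\le97.2\,d/(\alpha\Gamma^2)<\bar n$. In particular, the count $\bar n$ is never reached. ∎

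### B.4 Proof of Lemma 4.7

Put $q_j=\|Q_{j,n}^\top x\|^2$. Since $Q_{j-1,n}^\top=M_jQ_{j,n}^\top$, inequality (4.2) gives $c_j^2\le\alpha(q_j-q_{j-1})$. Together with (4.3), this shows

$$q_0\le\dots\le q_n\le1,\qquad\sum_{i\le j}c_i^2\le\alpha q_j,\qquad\alpha\sum_{j=1}^nq_j\le\alpha\bar n\Gamma^2\le101d. \tag{B.4}$$

Taking $j=n$ in the middle inequality proves the first claim. Summing it over $j$ gives $\sum_i(n+1-i)c_i^2\le101d$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_i|c_i|\Big)^2\le101d\sum_{i=1}^n\frac1{n+1-i}\le101d\log(e\bar n).\qquad∎$$

### B.5 Proof of Lemma A.1

There is nothing to prove if $R=0$.

*Oblivious case.* Condition on the tests and decisions, which determine the weights $c_i$. By (P2) and Lemma 4.7, each test violates the claim with probability at most $2e^{-\Gamma^2/(2R^2\alpha)}\le2e^{-\iota}$. A union bound over the tests finishes this case.

*Adaptive case.* Here the weights may depend on the noise. For $0\le j\le j'$, define
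$$\xi_{j,j'}=\alpha\sum_{j<i\le j'}Q_{i,j'}a_i\varepsilon_i.$$
Fix $j$ and put $g_i=\langle a_i,M_i\xi_{j,i-1}\rangle$. This number is determined before $\varepsilon_i$ is drawn, and $|g_i|\le|\langle a_i,\xi_{j,i-1}\rangle|$. Since $\xi_{j,i}=M_i\xi_{j,i-1}+\alpha a_i\varepsilon_i$, inequality (4.2) gives

$$\|\xi_{j,j'}\|^2\le\alpha\sum_{j<i\le j'}(2\varepsilon_ig_i-g_i^2)+\alpha^2\sum_{j<i\le j'}\varepsilon_i^2 .$$

By sub-Gaussianity, each of the two variables
$$\exp\Big(\frac{2\varepsilon_ig_i-g_i^2}{2R^2}\Big),\qquad 2^{-1/2}\exp\Big(\frac{\varepsilon_i^2}{4R^2}\Big)$$
has conditional mean at most one. Let $\iota'=\log(4\bar n/\delta)$. Apply Ville's inequality to both running products, for each starting index $j<\bar n$. Except with probability $\delta/2$, all $j\le j'<\bar n$ satisfy

$$\|\xi_{j,j'}\|^2\le\alpha R^2\big(6\iota'+2\alpha(j'-j)\big). \tag{B.5}$$

Now take $x$ and $n\ge1$ as in the lemma. Let $J=\lceil\log_2(n+1)\rceil\le\log_2(2\bar n)$ and $j_h=\max\{0,n+1-2^h\}$ for $0\le h\le J$. Then

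$$\sum_{i\le n}c_i\varepsilon_i=\sum_{h=0}^{J-1}x^\top Q_{j_h,n}\,\xi_{j_{h+1},j_h}.$$

For $h<J$, there are exactly $2^h$ indices from $j_h$ to $n$, so (B.4) gives $\alpha2^hq_{j_h}\le101d$. We also have $j_h-j_{h+1}\le2^h$. By (B.5), the square of the $h$-th term is at most
$$q_{j_h}\,\alpha R^2(6\iota'+2\alpha2^h)\le202\,\alpha R^2(d+\iota').$$
Summing the $J$ terms and applying (4.1) completes the proof. ∎

## C Detailed Proof of Theorem 5.1

Fix a level $l$. Property (P1) holds when the randomness of the other levels is counted as outside randomness. Indeed, the sketch at level $l$ affects the run only through that level's decisions.

For (P2), take two independent copies of the noise array. Use the first copy in rounds that end with an acceptance at a level smaller than $l$, and the second copy in all other rounds. The copy is chosen before the round's noise is read, so the law of the run is unchanged. Since the decision sets are fixed, the tests and decisions at level $l$ depend only on the first copy and on the internal randomness of levels $1,\dots,l$. The rewards passed to level $l$ use distinct rounds of the second copy. This proves (P2).

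The assumption on $\zeta$ gives $12\zeta\sqrt{d\log(e\bar n_l)}\le\Delta/32\le2^{-l}$ for every $l\le l_\Delta$. Hence the conclusion of Proposition 4.8 holds at all of these levels with probability at least $1-\sum_l2^{-l}\delta\ge1-\delta$. We work on this event.

Suppose a round reaches step 3 at a level $l\le l_\Delta$, and that $\mathcal D^l$ contains all optimal arms. Every arm of $\mathcal D^l$ was rejected, so each prediction has error at most $4\cdot2^{-l}$. Therefore all optimal arms belong to $\mathcal D^{l+1}$, and every $x\in\mathcal D^{l+1}$ satisfies $r_k^*-r(x)\le16\cdot2^{-l}$.

By induction, whenever $\mathcal D^l$ is formed for some $l\le l_\Delta+1$, it contains all optimal arms, and its arms are at most $32\cdot2^{-l}$ below optimal. In particular, $\mathcal D^{l_\Delta+1}$ contains only optimal arms. A round can thus incur regret only by ending with an acceptance at a level $l\le l_\Delta$. There are fewer than $\bar n_l$ such rounds, and each costs at most $32\cdot2^{-l}$. This proves the regret bound.

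If optimal arms are unique, then $\mathcal D^{l_\Delta+1}$ is a singleton, so no level beyond $l_\Delta$ is created. The same is true when $\bar l=l_\Delta$. The stated orders follow by summing geometric series, because the value of $\iota$ at each level $l\le l_\Delta$ is $O(\Lambda)$. ∎

## D Proof of Theorem 6.1

The instances are apple-tasting problems (Helmbold et al., 2000). We show that the agent's memory must answer approximate membership queries. We then use an information-theoretic form of the space bound of Carter et al. (1978).

Let $D=d-1$, $s=\lfloor D/8\rfloor$ and $n=\lfloor\sqrt K\rfloor$. Draw $u_1,\dots,u_s,u$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Every round offers the *safe arm* $(1,0)\in\mathbb R\times\mathbb R^D$.

**Familiar arms are often skipped.** Take $\theta^*=(1/4,0)$, and split the first $n^2$ rounds into $n$ blocks of length $n$. Throughout block $j$, also offer the arm $(0,u_{I_j})$, where the indices $I_j$ are independent and uniform in $\{1,\dots,s\}$. Each pull of this second arm costs $1/4$.

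By the regret assumption, the expected number of blocks containing such a pull is at most $n/4+\delta n\le n/2$. Fix a block $j$ that contains no such pull with probability at least $1/2$.

Let $\Sigma$ consist of the random tape and the memory at the start of block $j$. Let $E(\Sigma)$ be the set of vectors $v$ such that the agent would play only the safe arm if block $j$ offered $(0,v)$. This set is determined by $\Sigma$, because the safe arm always returns $1/4$. Since $I_j$ is independent of $(\Sigma,u_1,\dots,u_s)$,

$$\frac1s\sum_{i=1}^s\pi_i\ge\frac12,\qquad\text{where }\pi_i=\mathbb P(u_i\in E(\Sigma)).$$

**Fresh arms are rarely skipped.** Let $\Pi$ be the orthogonal projection onto the span of $u_1,\dots,u_s$, and let $g$ be a standard Gaussian vector. Conditionally on $\Pi$,

$$\mathbb Ee^{D\|\Pi u\|^2/4}=\mathbb Ee^{\sqrt{D/2}\,\langle\Pi g,u\rangle}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{s/2}.$$

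Hence $u^\perp=u-\Pi u$ satisfies $\|u^\perp\|^2\ge1/2$, except with probability $2^{s/2}e^{-D/8}\le e^{-D/16}$.

When $\|u^\perp\|^2\ge1/2$, consider a second instance. It keeps the first $j-1$ blocks, offers $(0,u)$ as the second arm in block $j$, and offers only the safe arm afterwards. Its parameter is
$$\theta^*=\Big(\frac14,\ \frac{u^\perp}{2\|u^\perp\|^2}\Big).$$
This parameter has norm at most one. The safe arm has reward $1/4$, each $(0,u_i)$ has reward $0$, and $(0,u)$ has reward $1/2$, so the instance is admissible.

The feedback before block $j$ is the same as in the first instance, and hence so is $\Sigma$. If $u\in E(\Sigma)$, the regret is at least $n/4$. Therefore

$$\pi_0:=\mathbb P(u\in E(\Sigma))\le\delta+e^{-D/16}.$$

**Counting information.** The vectors $u_i$ are independent of each other and of the tape, so
$$S\log2\ge I(u_1,\dots,u_s;\Sigma)\ge\sum_iI(u_i;\Sigma).$$
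The law of $(u,\Sigma)$ is the product of the marginals of $(u_i,\Sigma)$. By the data-processing inequality,
$$I(u_i;\Sigma)\ge\mathrm{kl}(\pi_i,\pi_0)\ge\pi_i\log(1/\pi_0)-\log2,$$
where $\mathrm{kl}$ is the binary relative entropy. Summing over $i$ gives $S\ge s\big(\frac12\log_2(1/\pi_0)-1\big)$, which proves the theorem. ∎
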